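# Federated Bandit without Reward Sharing: An Imitation Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated bandit problem, $N$ agents on a connected graph receive biased local rewards from $M$ arms, and each must learn the arm whose mean is largest on average over the network. Known algorithms cancel the biases by exchanging reward estimates. We show that no such exchange is needed. In our algorithm, `Imitation_UCB`, an agent knows only its own rewards and how often its neighbors have pulled each arm. It adds to its local UCB index a multiple of $\sum_{j}(\sqrt{n_{j,k}}-\sqrt{n_{i,k}})$, summed over its neighbors $j$. For $\sigma^2$-sub-Gaussian rewards and a unique best arm, every agent has regret at most
$$\sum_{k:\Delta_k>0}\frac{2\sigma^2\log T}{N\Delta_k}+O(\sqrt{\log T})$$
on every connected graph, even when the counts travel over one random edge per round. For Gaussian rewards, the leading constant matches the lower bound for a central controller that sees all the data. We also determine the almost sure behavior of the counts. Their square roots converge, up to a common shift, to the electrical potential generated by the local biases. As a consequence, an observer of the counts can recover every agent's local gaps.

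## 1 Introduction

Zhu, Zhu, Liu and Liu [1] introduced a decentralized bandit model in which no agent can find the best arm alone, because an arm's true mean is the average of the agents' local means. Their algorithm, `Gossip_UCB`, circulates two kinds of information. Reward estimates are gossiped to remove the local biases. Sample counts are shared for an auxiliary purpose, namely to stop any agent from falling behind on an arm. This paper asks whether the auxiliary channel can do the whole job: *can a network learn the globally best arm from sample counts alone?*

**Motivations.** An institution's choices are often visible when its outcomes are not. A hospital may publish how often it uses each treatment while keeping the results confidential. The natural response to such information is to imitate, that is, to lean toward what one's neighbors use more. When all agents face the same rewards, imitation is plausible because a popular arm is probably good. With heterogeneous rewards this reasoning fails. The best arm depends on the strength of each agent's preferences, and a count seems to record little more than a vote.

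**Examples.** Take two agents with local means $(0.6,0.9,0.1)$ and $(0.6,0.1,0.9)$. The global means are $(0.6,0.5,0.5)$, so the best arm is neither agent's favorite. Under our rule, agent 1 initially pulls arm 2 more than its neighbor does, and the difference in counts acts as a price on that arm. The price rises until it cancels agent 1's bias, and the same happens for agent 2 and arm 3. Both agents then settle on arm 1.

**Overview of technical challenges.** There are three difficulties.

- Counts are integers, so imitating them linearly moves prices in fixed steps and can cause permanent oscillation.
- An $N$-fold reduction in regret requires a confidence bonus $\sqrt N$ times smaller than a single agent needs. No individual index is then a valid upper confidence bound.
- An agent's last pulls of different arms occur at unrelated times, which obstructs the usual arm-by-arm analysis.

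**Contributions.**

1. We give an anytime index policy that exchanges only counts and has individual regret at most $(1+o(1))\sum_k2\sigma^2\log T/(N\Delta_k)$ (Theorem 2). The bound is finite-time, and the graph and communication rate enter only its lower-order terms. The constant is optimal for Gaussian rewards (Proposition 1).
2. The same policy has worst-case regret at most $(2\sqrt2+o(1))\sigma\sqrt{MT\log T/N}$ (Theorem 1).
3. We prove a limit law for the counts (Theorem 3), which describes how exploration is divided and what it discloses. We also give a differentially private variant.

### 1.1 Related Works

**Heterogeneous distributed bandits.** The average-reward objective appears in [2], in [3] with a server, and in [1] with gossip. Zhang et al. [4] obtained near-optimal regret on graphs by combining consensus estimation with elimination. Liu et al. [5] treated random networks and proved a lower bound. For rewards in $[0,1]$, the coefficient of $\log T$ in the individual regret bound compares as follows.

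| Algorithm | Information exchanged | Coefficient of $\log T$ |
|---|---|---|
| `Gossip_UCB` [1] | estimates and counts | about $\sum_k 8N/\Delta_k$ |
| Gossip Successive Elimination [5] | estimates and active sets | $\sum_k 64/(N\Delta_k)$ plus a network term |
| `Imitation_UCB` | counts | $\sum_k 1/(2N\Delta_k)$ |

We know of no published algorithm for this model that attains the optimal Gaussian constant, even with reward sharing. Our lower-order terms are not optimized, so the earlier bounds can be smaller at short horizons.

**Learning from the actions of others.** Lupu et al. [6] use observed pull counts to modify a UCB index, and [7, 8] gossip arm recommendations. In these works the agents face the same rewards. Actions can also serve as symbols in a prearranged code, as in multiplayer bandits [9], so it is expected that they can carry enough information in principle. Our result shows that a greedy rule without any code is already optimal to leading order.

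**Prices and dual methods.** The imitation term is a Lagrange multiplier for the constraint that neighbors pull each arm equally often. The idea comes from dual decomposition and virtual queues [10], and our scaling resembles that of AdaGrad [11]. The closest earlier mechanism is that of Xu et al. [12]. They combine local confidence bounds with dual ascent at step size $T^{-1/2}$, and obtain $\sqrt T$-type bounds on regret and on the violation of affine constraints such as consensus. Our potential argument belongs to this tradition. The new ingredients are the square-root prices, the collective optimism lemma, and the maximum-principle argument that gives the exact constant.

## 2 Problem Formulation

There are $N\ge2$ agents and $M\ge2$ arms. The $n$-th pull of arm $k$ by agent $i$ returns $X_{i,k}(n)$. These variables are mutually independent. For each $(i,k)$ they are identically distributed, with mean $\mu_{i,k}\in[0,1]$, and $\sigma^2$-sub-Gaussian for a known $\sigma>0$. Rewards in $[0,1]$, as in [1], correspond to $\sigma=1/2$.

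The global means are $\mu_k=\frac1N\sum_i\mu_{i,k}$, labeled so that $\mu_1\ge\dots\ge\mu_M$. The global and local gaps are
$$\Delta_k=\mu_1-\mu_k,\qquad \Delta_{i,k}=\mu_{i,1}-\mu_{i,k}\in[-1,1].$$
Thus $\sum_i\Delta_{i,k}=N\Delta_k$, but a local gap can be negative.

At time $0$ every agent pulls every arm once. In round $t\ge1$, agent $i$ pulls one arm $a_i(t)$. Let $n_{i,k}(t)$ be its number of pulls of arm $k$ through round $t$. Its regret, including initialization, is
$$R_i(T)=\sum_k\Delta_k\,\mathbb E[n_{i,k}(T)].$$

### 2.1 Communication Graph

The agents are the vertices of a simple, connected, undirected graph with edge set $E$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$, and $\bar d$ is the average degree. The Laplacian is $(Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$. Let $\rho\le N-1$ be the largest effective resistance between two vertices when every edge has unit resistance.

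At the end of round $t$, agent $i$ may receive the vector $(n_{j,k}(t))_k$ from a neighbor $j$. Each such delivery occurs with conditional probability at least $q>0$, given the history up to and including that round's pulls. Nothing else is transmitted. The model includes:

- direct observation of neighbors' actions, with $q=1$;
- gossip over one uniformly random edge per round, with $q=1/|E|$;
- the random networks of [5].

Deliveries need not be symmetric, and the agents need not know $q$.

## 3 Imitation UCB

### 3.1 Preliminaries

**Reported counts:** In round $t$, agent $i$ holds the latest report from $j$, which is $\tilde n_{ij,k}(t)=n_{j,k}(t-1-h_{ij}(t))$. The age $h_{ij}(t)\in\{0,\dots,t-1\}$ satisfies $\mathbb P(h_{ij}(t)\ge u)\le(1-q)^u$ for $u>0$. Let $h(t)$ be the largest age on any link in rounds $1,\dots,t$.

**Sample mean:** Let $\hat\mu_{i,k}(n)$ be the average of $X_{i,k}(1),\dots,X_{i,k}(n)$, projected onto $[0,1]$.

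**Confidence bonus:** Fix $\gamma>0$ and $S\ge N\rho/\gamma$. The choice $\gamma=1$, $S=N^2$ is valid on every graph. Set
$$b(t)=\sigma\sqrt{\frac{2\log t}{N}}+6\sigma+S .$$

**Exploration rounds:** Let $\mathcal B(t)$ be the set of rounds in $\{1,\dots,t\}$ in which some agent pulls an arm other than arm 1, and let $B(t)=|\mathcal B(t)|$.

For $x\in\mathbb R^N$, write $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$.

### 3.2 Algorithm

> **Algorithm 1: `Imitation_UCB`, at agent $i$**
>
> Pull each arm once and set all stored neighbor counts to $1$. For $t=1,2,\dots$:
>
> 1. With $n_{i,k}=n_{i,k}(t-1)$, compute for every arm
> $$Q_{i,k}(t)=\hat\mu_{i,k}(n_{i,k})+\frac{b(t)}{\sqrt{n_{i,k}}}+\gamma\sum_{j\in\mathcal N_i}\Big(\sqrt{\tilde n_{ij,k}(t)}-\sqrt{n_{i,k}}\Big).$$
> 2. Pull any $a_i(t)\in\arg\max_kQ_{i,k}(t)$.
> 3. Store any count vectors received from neighbors.

When a round $t$ is fixed, we write $r_{i,k}=\sqrt{n_{i,k}(t-1)}$ and $r_k=(r_{i,k})_i$. The *price* is $P_{i,k}=-\gamma(Lr_k)_i$, and the index with up-to-date counts is
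$$Q^\circ_{i,k}=\hat\mu_{i,k}(r_{i,k}^2)+b(t)/r_{i,k}+P_{i,k}\ \ge\ Q_{i,k}(t).$$
The prices of each arm cancel over the network:
$$\sum_iP_{i,k}=0.\tag{1}$$

### 3.3 Technical Challenges

By (1), the average of the up-to-date indices estimates the global mean, although no agent computes that average. This alone does not give low regret, as the following example shows.

**Linear imitation fails.** Replace the imitation term by $\gamma\sum_j(n_{j,k}-n_{i,k})$, which also satisfies (1). Take two agents, two arms, $q=1$, and deterministic rewards with $\Delta_{1,2}=2\eta$ and $\Delta_{2,2}=-\eta$, where $\eta=\min\{\gamma,1\}/2$. Arm 1 is globally best.

Put $z=n_{1,2}-n_{2,2}=n_{2,1}-n_{1,1}$. Apart from bonuses, arm 1 leads arm 2 by $2\eta+2\gamma z$ at agent 1 and by $-\eta-2\gamma z$ at agent 2. For every integer $z$, one of these is at most $-\eta$. So both agents pull arm 1 only when one of them has $n_{i,1}\le b(T)^2/\eta^2$. This happens in $O(\log T)$ rounds, and the total regret is linear.

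Square roots make the price step shrink as an arm is sampled. The analysis then has three parts. We first show that unequal counts raise the sum of the agents' maximal indices, which supplies any missing optimism. Next, a potential argument shows that exploration rounds are rare. Finally, the price of arm 1 vanishes, so each suboptimal arm can be treated separately.

### 3.4 Guarantees on the Consistency among Agents

**Lemma 1 (Resistance bounds).** For every $x\in\mathbb R^N$,
$$\text{(a)}\quad\operatorname{osc}(x)\le\rho\sum_u\max\{(Lx)_u,0\},\qquad\text{(b)}\quad\operatorname{osc}(x)^2\le\rho\,x^\top Lx .$$

*Proof.* Fix $i\ne j$, and let $g$ solve $Lg=e_i-e_j$ with $g_j=0$. Then $g_i=g^\top Lg$ is the effective resistance between $i$ and $j$. The maximum principle gives $0\le g_u\le g_i\le\rho$ for all $u$. Since $x_i-x_j=g^\top Lx$, part (a) follows termwise and part (b) follows from Cauchy–Schwarz. ∎

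**Lemma 2 (Unequal counts force high prices).** In any round, let $W=\sum_i\max_kP_{i,k}$. Then $\operatorname{osc}(r_k)\le\rho W/\gamma$ for every arm $k$. In particular, $W\ge0$.

*Proof.* Fix agents $i,j$. They have made equally many pulls in total, so some arm $l$ has $r_{i,l}\le r_{j,l}$. With $x=r_k-r_l$, this gives $r_{i,k}-r_{j,k}\le\operatorname{osc}(x)$. For every agent $u$,
$$\gamma(Lx)_u=P_{u,l}-P_{u,k}\le\max_{k'}P_{u,k'}-P_{u,k}.$$
The right sides are nonnegative, and by (1) they sum to $W$. Apply Lemma 1(a). ∎

### 3.5 Concentration Bound for the Sum of Indices

For real $m\ge1$, define
$$Z_{i,k}(m)=\sup_{n\ge m}|\hat\mu_{i,k}(n)-\mu_{i,k}|,\qquad \bar Z_k(m)=\frac1N\sum_iZ_{i,k}(m).$$
Both are nonincreasing in $m$ and at most $1$. They depend only on the reward sequences, so they cover adaptively chosen sample sizes. Also define
$$\xi(t)=\max_{i,k}\max_{n\le t}\sqrt n\,|\hat\mu_{i,k}(n)-\mu_{i,k}|.$$
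Call round $t$ *exceptional* if $\sqrt m\,\bar Z_1(m)>b(t)-S$ for some $m\in[1,t]$. Let $\tau$ be the total number of exceptional rounds.

**Lemma 3 (Concentration).**

(a) For $m\ge1$ and $x\ge0$, $\ \mathbb P\big(\sqrt m\,\bar Z_k(m)\ge\sigma(3+x/\sqrt N)\big)\le e^{-x^2/2}$.

(b) $\mathbb E\tau\le1$.

(c) $\mathbb E\xi(T)\le\bar\xi(T):=2\sigma\sqrt{1+\log(2NM(1+\log_2T))}$.

The proof is in Appendix B.1. The next lemma takes the place of the usual statement that the best arm's index exceeds its mean.

**Lemma 4 (Collective optimism).** In every round $t$,
$$\sum_i\max_kQ^\circ_{i,k}\ \ge\ N\mu_1-N\,\mathbf 1\{t\text{ is exceptional}\}.$$

*Proof.* Since $Q^\circ_{i,k}\ge P_{i,k}$, the left side is at least $W\ge0$. As $\mu_1\le 1$, this proves the claim if $t$ is exceptional or if $W\ge N$.

Otherwise, Lemma 2 gives $\operatorname{osc}(r_1)\le S$. Put $m=\min_in_{i,1}(t-1)\in[1,t]$ and $c=b(t)-S$. Every agent's bonus on arm 1 satisfies
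$$\frac{b(t)}{r_{i,1}}\ge\frac{c+S}{\sqrt m+S}\ge\min\Big\{\frac c{\sqrt m},1\Big\}\ge\bar Z_1(m).$$
The sample means of arm 1 sum to at least $N\mu_1-N\bar Z_1(m)$, and its prices sum to zero. Hence $\sum_iQ^\circ_{i,1}\ge N\mu_1$. ∎

### 3.6 Regret Upper Bound for `Imitation_UCB`

**Theorem 1 (Worst-case regret).** On every instance, for every agent $i$ and all $T\ge1$,
$$R_i(T)\le\Big(2b(T)+2\bar\xi(T)+S+\frac{\gamma\bar d}{q}\Big)\sqrt{MT}+M(1+S+4S^2).$$

**Theorem 2 (Instance-dependent regret).** Suppose $\Delta_2>0$. For every agent $i$ and all $T\ge1$,
$$R_i(T)\le\sum_{k\ge2}\frac1{\Delta_k}\Big(\sigma\sqrt{\frac{2\log T}N}+K\Big)^2+K_0,\qquad K=3S+\frac{\gamma\bar d}2+11\sigma+2 .$$
Here $K_0$ does not depend on $T$ and is bounded by a universal polynomial in $N,M,\sigma,\gamma,S,1/q$ and $1/\Delta_2$.

We write $\Pi$ for any quantity bounded by such a polynomial. The proofs take three steps.

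#### Step I: Exploration rounds are rare

Measure the effect of outdated reports by
$$\delta(t)=\frac\gamma N\sum_i\sum_{j\in\mathcal N_i}\sum_k\Big(\sqrt{n_{j,k}(t-1)}-\sqrt{\tilde n_{ij,k}(t)}\Big),\qquad D(T)=\sum_{t\in\mathcal B(T)}\delta(t).$$

**Lemma 5 (Potential bound).** On every sample path,
$$\sum_{k\ge2}\Delta_k\Big(\max_in_{i,k}(T)-1\Big)\le\big(2b(T)+2\xi(T)+\gamma\bar d+S\big)\sqrt{MB(T)}+D(T)+\tau+M(S+4S^2).\tag{2}$$
Moreover,
$$D(T)\le\gamma\bar d\,h(T)\sqrt{MB(T)},\qquad\mathbb ED(T)\le\gamma\bar d\,\frac{1-q}q\sqrt{MT}.\tag{3}$$

*Proof.* Define
$$\Phi(t)=\frac\gamma2\sum_k\sum_{\{i,j\}\in E}\frac{(n_{i,k}(t)-n_{j,k}(t))^2}{\sqrt{n_{i,k}(t)}+\sqrt{n_{j,k}(t)}},\qquad\Phi(0)=0.$$

*One round.* Fix $t$, and write $a_i=a_i(t)$ and $x_{i,k}=\mathbf 1\{a_i=k\}$. Denominators never decrease, so the fraction for $(k,\{i,j\})$ increases by at most
$$2(r_{i,k}-r_{j,k})(x_{i,k}-x_{j,k})+\frac{(x_{i,k}-x_{j,k})^2}{r_{i,k}+r_{j,k}}.$$
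The last term is at most $x_{i,k}/r_{i,k}+x_{j,k}/r_{j,k}$. Summing over arms and edges gives
$$\Phi(t)-\Phi(t-1)\le-\sum_iP_{i,a_i}+\sum_i\frac{\gamma d_i}{2r_{i,a_i}}.$$
Each agent maximizes its index, so $\sum_iQ^\circ_{i,a_i}\ge\sum_i\max_kQ^\circ_{i,k}-N\delta(t)$. For $t\le T$ we also have
$$Q^\circ_{i,a_i}\le\mu_{i,a_i}+\frac{b(T)+\xi(T)}{r_{i,a_i}}+P_{i,a_i}.$$
Combining these three inequalities with Lemma 4 yields
$$\sum_i\Delta_{i,a_i}+\Phi(t)-\Phi(t-1)\le\sum_i\frac{b(T)+\xi(T)+\gamma d_i/2}{r_{i,a_i}}+N\delta(t)+N\,\mathbf 1\{t\text{ is exceptional}\}.\tag{4}$$

*Summation.* We sum (4) over $t\in\mathcal B(T)$ only. In the other rounds everyone pulls arm 1, so the numerators of $\Phi$ are unchanged and $\Phi$ does not increase. Any $p$ pulls of one arm by agent $i$ contribute at most $2\sqrt p$ to $\sum_t 1/r_{i,a_i}$. By Cauchy–Schwarz, the rounds in $\mathcal B(T)$ contribute at most $2\sqrt{MB(T)}$. Therefore
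$$\frac1N\Big[\sum_{k\ge2}\sum_i\Delta_{i,k}(n_{i,k}(T)-1)+\Phi(T)\Big]\le\big(2b(T)+2\xi(T)+\gamma\bar d\big)\sqrt{MB(T)}+D(T)+\tau.\tag{5}$$

*From local to global gaps.* Let $n_k^+$ and $n_k^-$ be the largest and smallest of the counts $n_{i,k}(T)$, and let $\omega_k=n_k^+-n_k^-$. Using $\Delta_{i,k}\le1$, Lemma 1(b) and $\gamma/\rho\ge N/S$, the left side of (5) is at least
$$\sum_{k\ge2}\big[\Delta_k(n_k^+-1)-e_k\big],\qquad e_k=\omega_k-\frac{\omega_k^2}{4S\sqrt{n_k^+}}.$$
Maximizing over $\omega_k$ gives $e_k\le S\sqrt{n_k^+}$. If $e_k>0$, then $\sqrt{n_k^+}-\sqrt{n_k^-}\le\omega_k/\sqrt{n_k^+}<4S$. So in all cases $e_k\le S\sqrt{n_k^-}+4S^2$. Finally, $\sum_{k\ge2}(n_k^--1)\le B(T)$ implies $\sum_{k\ge2}\sqrt{n_k^-}\le M+\sqrt{MB(T)}$. This proves (2).

*Outdated reports.* Let $w_j(s)$ be the increase of $\sum_k\sqrt{n_{j,k}}$ in round $s$, with $w_j(s)=0$ for $s\le0$. By concavity and Cauchy–Schwarz, its sum over any $p$ rounds is at most $\sqrt{Mp}$. The first bound in (3) now follows from
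$$\delta(t)\le\frac\gamma N\sum_jd_j\sum_{u=1}^{h(T)}w_j(t-u).$$
For the second, a pull in round $s$ is still unknown to a given neighbor in round $s+u$ with conditional probability at most $(1-q)^u$. Sum over $u\ge1$ and use $\sum_{s\le T}w_j(s)\le\sqrt{MT}$. ∎

*Proof of Theorem 1.* Use $B(T)\le T$ in (2), take expectations, and apply (3) and Lemma 3. The initial pulls cost at most $M-1$. ∎

#### Step II: The index of the best arm settles

Assume from now on that $\Delta_2>0$. The left side of (2) is at least $\Delta_2B(T)/N$. Since $B\le\alpha\sqrt B+\beta$ implies $B\le\alpha^2+2\beta$, inequalities (2) and (3) give, for all $t$,
$$B(t)\le\frac{N^2M}{\Delta_2^2}\Big(2b(t)+2\xi(t)+S+\gamma\bar d(1+h(t))\Big)^2+\frac{2N}{\Delta_2}\big(\tau+M(S+4S^2)\big).\tag{6}$$
All counts of arm 1 are therefore close to $t$, and the differences of their square roots vanish. Appendix B.2 proves the following quantitative form.

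**Lemma 6 (Settling).** There is an almost surely finite random time $t_0$, with $\mathbb EB(t_0)\le\Pi$, such that
$$|Q_{i,1}(t)-\mu_{i,1}|\le(1+B(t))^{-1/2}\qquad\text{for all }i\text{ and all }t>t_0.$$
Moreover, almost surely, $B(t)+h(t)=O(\log^2t)$ and $Q_{i,1}(t)\to\mu_{i,1}$.

#### Step III: One suboptimal arm at a time

**Lemma 7 (Maximum principle for counts).** Fix $k\ge2$ and $T$, and let $s_i=\sqrt{n_{i,k}(T)}$.

(a) If $n_{i,k}(T)>1+B(t_0)$, then with $n=n_{i,k}(T)-1$,
$$\gamma(Ls)_i\le-\Delta_{i,k}+Z_{i,k}(n)+\frac{b(T)+1+\gamma d_i/2}{\sqrt n}.$$

(b) We have $\max_is_i\le\sqrt m+2S$ for every integer $m\ge1+B(t_0)$ that satisfies
$$\bar Z_k(m)+\frac{b(T)+1+\gamma\bar d/2}{\sqrt m}<\Delta_k.\tag{7}$$

*Proof.* (a) Let $t\le T$ be the last round in which agent $i$ pulls arm $k$. Since $n_{i,k}(t_0)\le1+B(t_0)$, we have $t>t_0$. Also $n_{i,k}(t-1)=n\le B(t)$. Lemma 6 gives
$$Q_{i,k}(t)\ge Q_{i,1}(t)\ge\mu_{i,1}-1/\sqrt n.$$
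The reports used in round $t$ do not exceed the neighbors' counts at time $T$, so
$$Q_{i,k}(t)\le\mu_{i,k}+Z_{i,k}(n)+\frac{b(T)}{\sqrt n}+\gamma\sum_{j\in\mathcal N_i}(s_j-\sqrt n).$$
Combine the two bounds and use $\sqrt n\ge s_i-1/(2\sqrt n)$.

(b) Let $A=\{i:n_{i,k}(T)>m\}$ and
$$z_i=Z_{i,k}(m)+\frac{b(T)+1+\gamma d_i/2}{\sqrt m}.$$
By (7), $\sum_iz_i<N\Delta_k$. By part (a), $\gamma(Ls)_i\le-\Delta_{i,k}+z_i$ for $i\in A$. If $A$ contained every agent, summing would give $0\le-N\Delta_k+\sum_iz_i<0$. So some agent lies outside $A$.

The vector $x_i=\max\{s_i-\sqrt m,0\}$ therefore has minimum zero. Outside $A$ we have $(Lx)_i\le0$. On $A$ we have $(Lx)_i\le(Ls)_i\le(1+z_i)/\gamma$. Lemma 1(a) now gives $\max_ix_i\le2N\rho/\gamma\le2S$. ∎

*Proof of Theorem 2.* Let $m_k$ be the least positive integer satisfying (7). The left side of (7) decreases in $m$, so Lemma 7(b) applies to $m=\max\{m_k,1+B(t_0)\}$. It gives
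$$n_{i,k}(T)\le(\sqrt{m_k}+2S)^2+2(1+B(t_0))+8S^2.\tag{8}$$
For $x\ge0$, put
$$u(x)=\frac{b(T)+1+\gamma\bar d/2+3\sigma+\sigma x}{\Delta_k}\ \ge1.$$
By Lemma 3(a), inequality (7) holds at the real value $m=u(x)^2$ with probability at least $1-e^{-x^2/2}$. On that event, $\sqrt{m_k}\le u(x)+1$. Hence $\sqrt{m_k}\le1+u(0)+\sigma Y/\Delta_k$ for a random variable $Y\ge0$ with $\mathbb EY^2\le2$. Minkowski's inequality and $\Delta_k\le1$ yield
$$\mathbb E(\sqrt{m_k}+2S)^2\le\frac1{\Delta_k^2}\Big(\sigma\sqrt{\frac{2\log T}N}+K\Big)^2.$$
Take expectations in (8), multiply by $\Delta_k$, and sum over $k$. The theorem follows with $K_0=M(2+2\mathbb EB(t_0)+8S^2)$. ∎

**Remark 1 (Dependence on the graph).** The choice $\gamma=\sqrt{N\rho/\bar d}$ and $S=\sqrt{2|E|\rho}$ gives $K=3.5\sqrt{2|E|\rho}+11\sigma+2$. The quantity $2|E|\rho$ is the maximum commute time of the random walk on the graph. The communication rate $q$ enters only $K_0$.

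**Remark 2 (No knowledge of the network).** Agents that do not know $N$ can use $\gamma=1$ and $b(t)=\sigma(\sqrt{2\log t}+6)$. Call round $t$ exceptional if $\sqrt m\,Z_{i,1}(m)>b(t)$ for some $i$ and some $m\in[1,t]$. The proof of Lemma 3(b), applied to each agent separately, gives $\mathbb E\tau\le N$. In all other rounds each agent's sample mean plus bonus on arm 1 is at least $\mu_{i,1}$, so Lemma 4 follows from (1). The remaining steps apply with $S=N\rho$ and give $R_i(T)\le(1+o(1))\sum_{k\ge2}2\sigma^2\log T/\Delta_k$. Knowing $N$ is thus needed in our algorithm only for the $N$-fold speedup.

The matching lower bound is the Lai–Robbins argument [13], which [5] also applies to this model. We include it for completeness.

**Proposition 1 (Lower bound).** Consider Gaussian rewards with variance $\sigma^2$ and local means in $[0,1]$. Suppose a policy, possibly centralized, has $\sum_iR_i(T)=o(T^a)$ for every $a>0$ on every instance with a unique best arm. On any such instance with $\mu_{i,k}+\Delta_k<1$ for all $i$ and all $k\ge2$,
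$$\liminf_{T\to\infty}\frac{\frac1N\sum_iR_i(T)}{\log T}\ge\sum_{k\ge2}\frac{2\sigma^2}{N\Delta_k}.$$

*Proof.* Raise every local mean of arm $k$ by $\Delta_k+\eta$, for a small $\eta>0$. Arm $k$ becomes the unique best arm. The divergence between the original and modified laws $\mathbb P,\mathbb P'$ of the history is
$$\mathrm{KL}=\frac{(\Delta_k+\eta)^2}{2\sigma^2}\sum_i\mathbb En_{i,k}(T).$$
Let $A=\{\sum_in_{i,k}(T)>NT/2\}$. The regret assumption gives $\mathbb P(A)+\mathbb P'(A^c)=o(T^{a-1})$ for all $a>0$. The Bretagnolle–Huber inequality, $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}}$, then gives $\mathrm{KL}\ge(1-o(1))\log T$. Let $\eta\to0$, multiply by $\Delta_k/N$, and sum over $k$. ∎

The condition $\mu_{i,k}+\Delta_k<1$ only keeps the modified instance inside the model. On these instances, every agent running `Imitation_UCB` attains the centralized constant exactly.

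## 4 What the Counts Reveal

### 4.1 Limit Law for the Sample Counts

**Theorem 3 (Potential law).** Suppose $\Delta_2>0$. Almost surely, for every agent $i$ and arm $k\ge2$,
$$\frac{n_{i,k}(T)}{\log T}\to\frac{2\sigma^2}{N\Delta_k^2},\qquad\gamma\sum_{j\in\mathcal N_i}\Big(\sqrt{n_{i,k}(T)}-\sqrt{n_{j,k}(T)}\Big)\to\Delta_k-\Delta_{i,k}.$$

*Proof.* Work on the probability-one event on which Lemma 6 holds and every $Z_{i,k}(m)$ tends to zero. Write $s_i=\sqrt{n_{i,k}(T)}$.

Fix $\eta>0$. For large $T$, Lemma 7(b) applies to $m=\lceil(1+\eta)b(T)^2/\Delta_k^2\rceil$. Letting $\eta\to0$ gives
$$\liminf_{T\to\infty}b(T)/s_i\ge\Delta_k\quad\text{for every }i.\tag{9}$$

For the reverse bound, recall that $B(T)+h(T)=O(\log^2T)$. For large $T$, the interval $(T/2,T]$ therefore contains $h(T)+1$ consecutive rounds in which everyone pulls arm 1. Let $t$ be the last of them. In round $t$ all reports about arm $k$ are up to date. Averaging $Q_{i,k}(t)\le Q_{i,1}(t)$ over $i$ and using (1) gives
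$$\frac1N\sum_i\Big(\hat\mu_{i,k}(n_{i,k}(t-1))+\frac{b(t)}{\sqrt{n_{i,k}(t-1)}}\Big)\le\mu_1+o(1).$$
All terms are nonnegative and $b(t)\to\infty$. So each $n_{i,k}(t-1)$ tends to infinity, and the sample means converge. Since $b(t)/b(T)\to1$ and $n_{i,k}(t-1)\le s_i^2$,
$$\limsup_{T\to\infty}\frac1N\sum_i\frac{b(T)}{s_i}\le\Delta_k.$$
Together with (9), this forces $b(T)/s_i\to\Delta_k$ for every $i$, which is the first claim.

Lemma 7(a) now applies to every agent for large $T$. It shows that $y_i=\gamma(Ls)_i-(\Delta_k-\Delta_{i,k})$ satisfies $\limsup y_i\le0$. Since $\sum_iy_i=0$ for every $T$, each $y_i$ tends to zero. ∎

The second limit is Kirchhoff's current law. Inject the current $(\Delta_k-\Delta_{i,k})/\gamma$ at each vertex $i$, and let $v_{i,k}$ be the resulting potential. Then
$$\sqrt{n_{i,k}(T)}-\sqrt{n_{j,k}(T)}\to v_{i,k}-v_{j,k}.$$
All agents therefore explore equally to first order. Their biases are carried by count differences of order $\sqrt{\log T}$, which is why removing the reward channel does not affect the leading constant.

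### 4.2 Privacy Preserving `Imitation_UCB`

Theorem 3 implies that, almost surely,
$$\frac{b(T)}{\sqrt{n_{i,k}(T)}}+\gamma\sum_{j\in\mathcal N_i}\Big(\sqrt{n_{j,k}(T)}-\sqrt{n_{i,k}(T)}\Big)\to\Delta_{i,k}.$$
Anyone who watches an agent and its neighbors thus learns all of that agent's local gaps. Withholding rewards does not hide preferences.

Individual observations can still be protected. As in [1], an algorithm is $\epsilon$-differentially private if changing one reward changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. For rewards in $[0,1]$, we use randomized response, a standard device for private bandits [14]. Replace each reward $X$ by $\frac12\pm\frac12\coth(\epsilon/2)$, choosing the plus sign with probability $\frac12+(X-\frac12)\tanh(\epsilon/2)$.

**Corollary 1.** With this preprocessing and $\sigma=\frac12\coth(\epsilon/2)$, the transcript of all actions and messages is $\epsilon$-differentially private at every horizon. If $\Delta_2>0$, then
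$$R_i(T)\le\sum_{k\ge2}\frac{\coth^2(\epsilon/2)}{2N\Delta_k}\log T+O(\sqrt{\log T}).$$

*Proof.* Each output probability lies in $[1/(1+e^\epsilon),\,e^\epsilon/(1+e^\epsilon)]$. Each reward is randomized once, and everything else is post-processing, so privacy holds. The randomized reward has conditional mean $X$ and lies in an interval of length $2\sigma$. Theorem 2 therefore applies. ∎

This replaces the $\log^{2.5}T$ of `Fed_UCB` [1] by $\log T$. We do not claim that the dependence on $\epsilon$ is optimal.

## 5 Conclusion

Sample counts suffice for the federated bandit problem. Adding a square-root imitation term to a local UCB index cancels arbitrary local biases and attains the centralized Gaussian regret constant on every connected graph. Our results are theoretical, and we have not optimized $K$ or $K_0$. Two questions remain open: whether an imitation rule can attain the optimal constant for Bernoulli rewards, and whether the result extends to directed graphs, where our potential is unavailable.

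# Appendix

## A Preliminaries of sub-Gaussian Random Variables

A variable $X$ with mean $\mu$ is $\sigma^2$-sub-Gaussian if $\mathbb Ee^{\lambda(X-\mu)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. By Hoeffding's lemma, this holds whenever $X$ lies in an interval of length $2\sigma$.

**Property 1 (Maximal inequality).** Let $\bar X_n$ be the average of the first $n$ terms of an i.i.d. sequence of such variables. For $m\ge1$ and $x>0$,
$$\mathbb P\Big(\sup_{n\ge m}|\bar X_n-\mu|>x\Big)\le2e^{-mx^2/(2\sigma^2)}.$$
This is Ville's inequality for the supermartingales $\exp(\lambda n(\bar X_n-\mu)-n\lambda^2\sigma^2/2)$ with $\lambda=\pm x/\sigma^2$.

**Property 2 (Gaussian concentration).** A standard Gaussian vector $g\in\mathbb R^p$ satisfies $\mathbb P(\|g\|\ge\sqrt p+x)\le e^{-x^2/2}$ for $x\ge0$.

## B Full Proofs

### B.1 Proof for Lemma 3

(a) Put $Y_i=\sqrt m\,Z_{i,k}(m)/\sigma$. Projection onto $[0,1]$ does not increase the error, so Property 1 gives
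$$\mathbb P(Y_i^2>2\log2+y)\le e^{-y/2}\qquad(y\ge0).\tag{10}$$
The right side is the tail of a $\chi^2$ variable with two degrees of freedom. The $Y_i$ are independent, so $\sum_iY_i^2$ is stochastically dominated by $2N\log2+\|g\|^2$, where $g$ is standard Gaussian in $\mathbb R^{2N}$. By Cauchy–Schwarz, $\frac1N\sum_iY_i$ is stochastically dominated by $\sqrt{2\log2}+\|g\|/\sqrt N$. Apply Property 2 and $\sqrt{2\log2}+\sqrt2<3$.

(b) Fix $t$, and put $\ell=\sqrt{2\log t}$ and $\theta=1+1/(\ell+5)$. Consider the grid points $\theta^{2u}\le t$ for integers $u\ge0$. Since $\log\theta\ge1/(\ell+6)$, there are at most $1+\ell^2(\ell+6)/4\le3e^\ell$ of them.

Suppose that $\sqrt m\,\bar Z_1(m)<\sigma(3+(\ell+2)/\sqrt N)$ at every grid point. By monotonicity of $\bar Z_1$, every $m\in[1,t]$ then satisfies
$$\sqrt m\,\bar Z_1(m)\le\theta\sigma\Big(3+\frac{\ell+2}{\sqrt N}\Big)\le\sigma\Big(6+\frac\ell{\sqrt N}\Big)=b(t)-S.$$
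By part (a), round $t$ is therefore exceptional with probability at most $3e^\ell e^{-(\ell+2)^2/2}=3e^{-2}e^{-\ell}/t$. Comparing the sum over $t$ with an integral gives
$$\mathbb E\tau\le3e^{-2}\Big(1+\int_0^\infty\ell e^{-\ell}\,d\ell\Big)=6e^{-2}<1.$$

(c) We have $\xi(T)\le\sqrt2\max\sqrt m\,Z_{i,k}(m)$, where the maximum is over $i$, $k$ and powers of two $m\le T$. There are $J\le NM(1+\log_2T)$ such triples. By (10) and a union bound, the expected maximum of $mZ_{i,k}(m)^2/\sigma^2$ is at most $2+2\log(2J)$. Jensen's inequality finishes the proof. ∎

### B.2 Proof for Lemma 6

*A uniform envelope.* Define
$$\Theta=\sup_{t\ge1}\frac{\max\{\xi(t),h(t)\}}{\log(et)}.$$
For $y\ge\max\{2/q,2\sigma\}$, a union bound over links, rounds and sample sizes gives
$$\mathbb P(\Theta>y)\le N^2\sum_{t\ge1}(et)^{-qy}+2NM\sum_{n\ge1}(en)^{-y^2/(2\sigma^2)}\le2N^2e^{-qy}+4NMe^{-y^2/(2\sigma^2)}.$$
Hence $\mathbb E\Theta^4\le\Pi$.

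Let $H(t)=1+B(t)+h(t)+b(t)+\xi(t)$. By (6), there is a deterministic $\Pi_0\ge1$, polynomially bounded as above, such that for all $t$,
$$H(t)\le\Pi_0\big(\tau+(1+\Theta^2)\log^2(et)\big)\le F\log^2(et),\qquad F=\Pi_0(1+\tau+\Theta^2).\tag{11}$$
Here $\mathbb EF\le\Pi$. In particular, $H(t)=O(\log^2t)$ almost surely.

*The settling time.* Put $\kappa=2+\gamma N$, and let $t_0$ be the last $t\ge1$ with $t\le\kappa^2H(t)^3$. Since $\log^6(et)\le C\sqrt t$ for an absolute constant $C$, inequality (11) gives $t_0\le C^2\kappa^4F^6$. Thus $\log^4(et_0)\le C'\kappa F$ for an absolute constant $C'$. The first inequality in (11) and Cauchy–Schwarz now yield
$$\mathbb EB(t_0)\le\Pi_0\Big(\mathbb E\tau+\sqrt{\mathbb E(1+\Theta^2)^2}\,\sqrt{C'\kappa\,\mathbb EF}\Big)\le\Pi.$$

*The index after $t_0$.* Let $t>t_0$, so that $t>4H(t)$. Every count of arm 1 used in round $t$, whether an agent's own or a reported one, lies in $[t-h(t)-B(t),\,t]\subseteq[t/2,t]$. The square roots of any two such counts differ by at most $H(t)/\sqrt t$. Consequently,
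$$|Q_{i,1}(t)-\mu_{i,1}|\le\frac{\sqrt2\,(\xi(t)+b(t))+\gamma NH(t)}{\sqrt t}\le\frac{\kappa H(t)}{\sqrt t}.$$
The right side tends to zero almost surely. By the definition of $t_0$, it is also at most $H(t)^{-1/2}\le(1+B(t))^{-1/2}$. ∎
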